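\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}}
\def\dist{\mathrm{dist}}
\def\spanl{\mathrm{span}}
\def\la{\lambda}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\cW{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Critical exponent for block gradient eigensolvers]
{The critical exponent in multi-step Ritz value estimates
for block gradient eigensolvers with exact-inverse preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{block gradient eigensolvers, Ritz values, cluster robustness, lower bounds}

\begin{abstract}
A block gradient step with Rayleigh-Ritz step sizes is at least as good as a
step with a fixed step size. Zhou and Neymeyr (arXiv:2206.00585) state that
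the cluster robust multi-step estimate for fixed step sizes also holds for
Rayleigh-Ritz step sizes. We show that this fails by an unbounded factor,
already for exact-inverse preconditioning, and we determine which fraction
$c$ of the stated exponent can be retained in that case. For the $i$th Ritz
value and the block size $s$, the threshold is
\[c_m=1-(1-1/m)^m>1-1/e \quad\mbox{with}\quad m=s-i+1.\]
The result concerns the final phase, where the $s$th Ritz value exceeds the
$(s{+}1)$th eigenvalue, and block residuals of constant rank. For $c<c_m$, the
estimate holds up to a constant that depends only on $s$, $c$ and a positive
lower bound for the convergence factor. For $c>c_m$ and $i<s$, no such
constant exists.
\end{abstract}

\maketitle

\section{Introduction}

Block eigensolvers iterate more vectors than are wanted, so that clustered
eigenvalues do not slow down the convergence. One expects that the rate of
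the $i$th Ritz value is governed by the distance between the $i$th and the
$(s{+}1)$th eigenvalue, where $s$ is the block size.

The simplest setting for this question is the computation of the largest
eigenvalues of a Hermitian matrix $H\in\CC^{n\times n}$ by the iteration
\begin{equation}\label{bg}
 Y^{(\ell+1)} \quad\xleftarrow{\mathrm{RR}[H,s]}\quad
 \cW^{(\ell)}=\spanl\{Y^{(\ell)},HY^{(\ell)}\}.
\end{equation}
Here $\mathrm{RR}[H,s]$ returns orthonormal Ritz vectors for the $s$ largest
Ritz values. This is the block preconditioned gradient (BPG) iteration with
exact-inverse preconditioning, and also the block Lanczos method restarted
after each step. We denote the eigenvalues of $H$ by
$\mu_1\ge\cdots\ge\mu_n$ and the Ritz values in $\spanl\{Y^{(\ell)}\}$ by
$\theta_1^{(\ell)}\ge\cdots\ge\theta_s^{(\ell)}$. The counterpart of
\eqref{bg} with a fixed step size is
\begin{equation}\label{fixed}
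 Y^{(\ell+1)}=\big(H-\tfrac12(\mu_{s+1}+\mu_n)I\big)Y^{(\ell)}.
\end{equation}
In the final phase $\theta_s^{(0)}>\mu_{s+1}$, we study estimates of the form
\begin{equation}\label{est}
 \frac{\mu_i-\theta_i^{(L)}}{\theta_i^{(L)}-\mu_{s+1}}
 \le C\left(\frac{\kappa_i}{2-\kappa_i}\right)^{2cL}
 \frac{\mu_i-\theta_s^{(0)}}{\theta_s^{(0)}-\mu_{s+1}}
 \quad\mbox{with}\quad
 \kappa_i=\frac{\mu_{s+1}-\mu_n}{\mu_i-\mu_n}.
\end{equation}

\subsection{Known results}

The iteration \eqref{fixed} satisfies \eqref{est} with $c=C=1$. This follows
by applying an estimate of Knyazev \cite{K87} within the orthogonal complement
of the eigenvectors for $\mu_{i+1},\ldots,\mu_s$; see \cite{ZN19} and
\cite[Subsection 3.1]{ZN22}.

For \eqref{bg}, sharp single-step estimates are given in \cite{K87,NZ14}.
They yield $c=C=1$ for $i=s$. For $i<s$ they contain $\mu_{i+1}$ in place of
$\mu_{s+1}$ and are not cluster robust. The analysis of preconditioned
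subspace iteration in \cite{BPK96} requires a gap-dependent initial accuracy.
Ovtchinnikov \cite{O06} obtains cluster robust estimates for sums of Ritz
value errors, with the expected type of factor in the asymptotic regime.

Zhou and Neymeyr state \eqref{est} with $c=C=1$ for the iteration \eqref{bg}
in \cite[Lemma 3.2]{ZN22}. Their main result \cite[Theorem 4.1]{ZN22} extends
this to inexact preconditioners by means of a quality parameter
$\widetilde\gamma$ that vanishes for the exact inverse. All references to
\cite{ZN22} concern the arXiv version of June 2022. Related bounds for
restarted block methods are developed in \cite{ZKN}; they are neither used
nor examined here.

\subsection{Aim and overview}

We ask how large $c$ can be for \eqref{bg} if $C$ must not depend on the
initial subspace or on the gaps between eigenvalues. The threshold is
\begin{equation}\label{cm}
 c_m=1-\Big(1-\frac1m\Big)^m \quad\mbox{with}\quad m=s-i+1.
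\end{equation}
Thus $c_1=1$, $c_2=3/4$, $c_3=19/27$, and $c_m$ decreases to
$1-1/e\approx0.632$. Theorem \ref{upper} proves \eqref{est} for every $c<c_m$,
provided that the block residuals keep their rank and $\kappa_i$ is bounded
away from zero. Theorem \ref{lower} shows for all $i<s$ that \eqref{est} fails
under the same assumptions for every $c>c_m$ and every $C$. In particular, the
estimate stated in \cite{ZN22} is not valid, but cluster robustness survives
with a loss in the exponent that is bounded for all block sizes.

The mechanism is as follows. If several Ritz values start close to
$\mu_{s+1}$, they leave it one after another. While the $p$th Ritz value is
still waiting, the $i$th Ritz vector can carry an error in the direction of
the $p$th eigenvector, and this error decays only according to the gap
$\mu_i-\mu_p$. The Rayleigh-Ritz procedure creates such errors because its
step size is a matrix that couples the columns. The number $c_m$ results from
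the worst placement of the $m$ waiting times.

Section 2 fixes the notation. Section 3 bounds the waiting times by a monotone
quantity, estimates the convergence between them, and constructs slow orbits.
The main results follow in Section 4, and Section 5 displays the smallest
example.

\section{Preliminaries}

\subsection{Considered iteration}

Throughout, $1\le i\le s<n$ and $\theta_s^{(0)}>\mu_{s+1}$. Then the subspace
iterates of \eqref{bg} are uniquely determined, and each $\theta_k^{(\ell)}$
is nondecreasing in $\ell$. Let $z_1,\ldots,z_n$ be orthonormal eigenvectors
for $\mu_1,\ldots,\mu_n$. We write
\[\Theta^{(\ell)}=\diag(\theta_1^{(\ell)},\ldots,\theta_s^{(\ell)}),\qquad
 R^{(\ell)}=HY^{(\ell)}-Y^{(\ell)}\Theta^{(\ell)},\]
and $P^{(\ell)}$ for the orthogonal projector onto $\cW^{(\ell)}$.

The subspace $(I-P^{(\ell)})H\cW^{(\ell)}$ contains $\spanl\{R^{(\ell+1)}\}$.
Its dimension is at most $\dim\cW^{(\ell)}-s=\rank\,R^{(\ell)}$, since
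$(I-P^{(\ell)})HY^{(\ell)}=0$. Hence the rank of the block residual cannot
increase. For the upper bound we assume that it does not drop:
\begin{equation}\label{rank}
 \rank\,R^{(0)}=\cdots=\rank\,R^{(L)}.
\end{equation}
This includes residuals of full rank. We use \eqref{rank} only through its
consequence
\begin{equation}\label{rank2}
 (I-P^{(\ell)})H\cW^{(\ell)}=\spanl\{R^{(\ell+1)}\}\quad\mbox{for}\quad\ell<L.
\end{equation}

\subsection{Convergence measure and simplified notation}

We denote the left-hand side of \eqref{est} by $\Delta^{(L)}$ and the last
fraction on its right-hand side by $\Delta_0$. The iteration and the estimate
are invariant under shifts and positive scalings of $H$.

\begin{remark}\label{norm}
Let $\kappa_i\ge\kappa_0>0$. We may normalize $H$ so that
\[\mu_i=1,\qquad \mu_{s+1}=0,\qquad \mu_n=-h.\]
Then $\kappa_i=h/(h+1)$. We define $T$, $\beta$ and a function $\alpha$ on
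$[0,1]$ by
\[e^{2T}=\frac1{\theta_s^{(0)}}=1+\Delta_0,\qquad
 e^{-\beta}=\frac{\kappa_i}{2-\kappa_i}=\frac h{h+2},\qquad
 e^{\alpha(a)-\beta}=\frac{h+a}{h+2-a}.\]
The last quantity is the convergence factor with $a$ in place of $\mu_{s+1}$.
We have $\alpha(0)=0$, $\alpha(1)=\beta$ and $2/(h+1)\le\alpha'\le2/h$.
Therefore
\begin{equation}\label{alpha}
 0<\alpha'\le\frac{\beta}{\kappa_0},\qquad
 \frac{\kappa_0\beta}2\le\frac1{h+1},\qquad \beta\le\frac2{\kappa_0}.
\end{equation}
\end{remark}

Inequalities between Hermitian matrices refer to the Loewner order, and
$\|\cdot\|$ is the Euclidean norm. Besides the Courant-Fischer principles, we
use three standard facts.
\begin{itemize}
\item[(F1)] Let $B$ be Hermitian and invertible with exactly $s$ positive
eigenvalues, and let $Y^*BY>0$ for a matrix $Y$ with $s$ columns. If $Z$ is a
basis matrix of $\spanl\{BY\}^\perp$, then $Z^*BZ<0$ by Sylvester's law of
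inertia, and
\[B^{-1}=Y(Y^*BY)^{-1}Y^*+Z(Z^*BZ)^{-1}Z^*\le Y(Y^*BY)^{-1}Y^*.\]
\item[(F2)] If the $k$th largest eigenvalue of $B$ is positive, then that of
$S^*BS$ is at most $\|S\|^2$ times as large (Ostrowski; see \cite{HJ1}).
\item[(F3)] For $\Theta,E>0$, the product of the $k$ smallest eigenvalues of
$\Theta^{1/2}E\Theta^{1/2}$ is at least the corresponding product for $\Theta$
times that for $E$. This is A.~Horn's inequality \cite{HJ2} applied to the
inverses.
\end{itemize}

\section{Approaches and auxiliary matrices}

Subsections 3.1 and 3.2 prepare the upper bound. Subsection 3.3 is independent
of them and prepares the lower bound. Subsections 3.1 and 3.3 are inspired by
the monotonicity and the zigzag behavior of steepest descent for linear
systems, which are due to Akaike \cite{A59} and Forsythe \cite{F68}.

\subsection{Analysis via a damped matrix}

Let $\varrho\in(0,1)$ and $r=\varrho^2$. We multiply the two blocks of $H$
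that couple $\cW^{(\ell)}$ with its orthogonal complement by $\varrho$. With
the reflection $J=2P^{(\ell)}-I$, the resulting matrix is
\begin{equation}\label{damp}
 B^{(\ell)}=\tfrac{1+\varrho}2\,H+\tfrac{1-\varrho}2\,JHJ.
\end{equation}
Let $\tau_1^{(\ell)}\ge\cdots\ge\tau_n^{(\ell)}$ be its eigenvalues. Since
$B^{(\ell)}Y^{(\ell)}=HY^{(\ell)}$, we have
$\tau_k^{(\ell)}\ge\theta_k^{(\ell)}$ for $k\le s$. The following lemma gives
an inequality in the opposite direction.

\begin{lemma}\label{escape}
Assume \eqref{rank}. For $\ell\le L$ and $k\le s$, it holds that
$\tau_{s+1}^{(\ell)}\le\mu_{s+1}$ and
\begin{equation}\label{escapee}
 \frac1{\theta_k^{(\ell)}-\mu_{s+1}}\le\big(2+\ell(r^{-1}-1)\big)^s
 \left(\frac{r^\ell}{\theta_s^{(0)}-\mu_{s+1}}
 +\frac1{\tau_k^{(\ell)}-\mu_{s+1}}\right).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove both statements with an arbitrary
$a\in(\mu_{s+1},\theta_s^{(0)})$ in place of $\mu_{s+1}$. We shift $H$ so that
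$a=0$. Then $H$ is invertible with exactly $s$ positive eigenvalues. Consider
one step, omit its index, and mark the quantities of the next step by a prime.

(i) \emph{The Ritz values.} Partition $H$ into blocks $H_{jk}$ with respect to
$\cW\oplus\cW^\perp$. Since $\cW^\perp\subseteq\spanl\{HY\}^\perp$, (F1) gives
$H_{22}<0$. The operators
\[S_t=H_{11}-tH_{12}H_{22}^{-1}H_{21},\qquad 0\le t\le1,\]
on $\cW$ are nondecreasing in $t$ and satisfy $S_tY=HY$. Moreover, $S_1$ and
$S_r$ are the Schur complements of $H_{22}$ in $H$ and in $B$. For a basis
matrix $Z$ of $\cW\cap\spanl\{HY\}^\perp$, we can write
\[[Y,Z]^*S_t[Y,Z]=\diag(\Theta,-\Sigma_t).\]
The inertia of $H$ implies $\Sigma_1>0$, so all $\Sigma_t$ are positive
definite. Thus $B$ is invertible with exactly $s$ positive eigenvalues, which
is the first statement.

Next, $\Sigma_r=(1-r)\Sigma_0+r\Sigma_1\ge(1-r)\Sigma_0$. Together with
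$S_t^{-1}=Y\Theta^{-1}Y^*-Z\Sigma_t^{-1}Z^*$, this gives
\[S_0^{-1}-(1-r)S_r^{-1}\le rY\Theta^{-1}Y^*.\]
The columns of $Y'$ are eigenvectors of $S_0$, and $S_r^{-1}$ is the
compression of $B^{-1}$ to $\cW$. Hence
\begin{equation}\label{omega}
 \Omega:=\Theta'^{-1}-(1-r)Y'^*B^{-1}Y'\le r\,(Y^*Y')^*\Theta^{-1}(Y^*Y').
\end{equation}
Since $Y'^*BY'=\Theta'$, (F1) also gives $\Omega\ge r\Theta'^{-1}>0$.

(ii) \emph{The damped matrices.} Decompose $\CC^n$ orthogonally into
\[\spanl\{Y'\},\qquad \cW\cap\spanl\{Y'\}^\perp,\qquad \spanl\{R'\},\]
and the remaining part of $\cW^\perp$. By \eqref{rank2}, the only nonzero
off-diagonal blocks of $H$ are those in the positions $(3,1)$, $(3,2)$,
$(3,4)$ and their adjoints. They carry the factors $\varrho,\varrho,1$ in $B$
and the factors $1,\varrho,\varrho$ in $B'$. Put
\[\check B=B-(1-r)Y'\Theta'Y'^*,\qquad S=\diag(\varrho^{-1}I,\,I,\,I,\,\varrho I).\]
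Then $S\check BS$ agrees with $B'$, except that the last diagonal block is
multiplied by $r$. This block is negative definite, so $B'\le S\check BS$.

The matrix $\check B$ has exactly $s$ positive eigenvalues $\check\tau_k$,
because $\check B\le B$ and $Y'^*\check BY'=r\Theta'$. By (F2),
$\tau_k'\le\check\tau_k/r$ for $k\le s$. The Woodbury formula gives
\begin{equation}\label{wood}
 \check B^{-1}=B^{-1}+(1-r)B^{-1}Y'\Omega^{-1}Y'^*B^{-1}.
\end{equation}

(iii) \emph{A monotone quotient.} Let $V$ consist of orthonormal eigenvectors
of $B$ for $\Lambda=\diag(\tau_1,\ldots,\tau_s)$, and let $G=Y'^*V$. Take
$x,x',y>0$ with $x'+(1-r)y=rx$, and put
\[M=(1-r)\,G(\Lambda+y\Lambda^2)^{-1}G^*.\]
We have $B^{-1}\le V\Lambda^{-1}V^*$,
$\Lambda^{-1}\le(\Lambda+y\Lambda^2)^{-1}+yI$ and $\|G\|\le1$. Therefore
$\Theta'^{-1}\le\Omega+M+(1-r)yI$. With \eqref{omega} it follows that
\[\begin{split}
 \det(x'I+\Theta'^{-1})&\le\det(rxI+\Omega)\det(I+\Omega^{-1}M)\\
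 &\le r^s\det(xI+\Theta^{-1})\det(I+\Omega^{-1}M).
\end{split}\]
On the other hand, the $1/\check\tau_k$ are the $s$ largest eigenvalues of
$\check B^{-1}$. Compressing \eqref{wood} to $\spanl\{V\}$ yields
\[\begin{split}
 \prod_{k=1}^s\Big(ry+\frac1{\tau_k'}\Big)
 &\ge r^s\det\big(yI+\Lambda^{-1}+(1-r)\Lambda^{-1}G^*\Omega^{-1}G\Lambda^{-1}\big)\\
 &=r^s\det(yI+\Lambda^{-1})\det(I+\Omega^{-1}M).
\end{split}\]
The factor $r^s\det(I+\Omega^{-1}M)$ cancels in the quotient, so
\begin{equation}\label{mono}
 \prod_{k=1}^s\frac{x'+1/\theta_k'}{ry+1/\tau_k'}
 \le\prod_{k=1}^s\frac{x+1/\theta_k}{y+1/\tau_k}.
\end{equation}

(iv) Apply \eqref{mono} to the steps $j=0,\ldots,\ell-1$ with
\[y_j=r^j/\theta_s^{(0)},\qquad x_j=y_j\big(1+(\ell-j)(r^{-1}-1)\big).\]
These numbers satisfy $x_{j+1}+(1-r)y_j=rx_j$. For $j=0$, each of the $s$
factors is at most $(x_0+y_0)/y_0=2+\ell(r^{-1}-1)$. For $j=\ell$, each factor
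is at least $1$ because $x_\ell=y_\ell$. Hence each factor for $j=\ell$ is at
most $(2+\ell(r^{-1}-1))^s$, which implies \eqref{escapee}.
\end{proof}

We now bound the number of steps that the $p$th Ritz value needs to come close
to $\mu_p$.

\begin{lemma}\label{arrive}
Assume \eqref{rank} and the normalization of Remark \ref{norm}. Let
$i\le p\le s$, $0<2\delta\le\mu_p$ and $\nu=\mu_p-\delta$. There is a constant
$C_1=C_1(s,\delta,\kappa_0)$ such that
\begin{equation}\label{arrive1}
 1/\theta_p^{(L)}\le(2+\beta L)^{C_1}\big(e^{2T-2\alpha(\nu)L}+1\big).
\end{equation}
Moreover, with $\ell_*=C_1\beta^{-1}\log(2+\beta L)$,
\begin{equation}\label{arrive2}
 \theta_p^{(\ell)}\ge\nu\quad\mbox{whenever}\quad T/\alpha(\nu)+\ell_*\le\ell\le L.
\end{equation}
\end{lemma}
\begin{proof}
Choose
\[\varrho=e^{-\alpha(\nu)}=\frac{h(h+2-\nu)}{(h+2)(h+\nu)}\ge\frac{h-\nu}{h+\nu}.\]
Then $(1-\varrho)h\le(1+\varrho)\nu$. Since $JHJ\ge-hI$, \eqref{damp} gives
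$B^{(\ell)}\ge\frac{1+\varrho}2(H-\nu I)$. With
$\mathcal Z=\spanl\{z_1,\ldots,z_p\}$ and $\mu_p\le1$, we get
\begin{equation}\label{Bz}
 \tau_p^{(\ell)}\ge\delta/2,\qquad
 z^*B^{(\ell)}z\ge(\delta/2)\,z^*Hz\quad\mbox{for}\quad z\in\mathcal Z.
\end{equation}
By \eqref{alpha}, the number $\Gamma=(2+L(e^{2\beta}-1))^s$ is bounded by a
power of $2+\beta L$ whose exponent depends only on $s$ and $\kappa_0$. So
\eqref{arrive1} follows from \eqref{escapee} and \eqref{Bz}.

For \eqref{arrive2}, call a step $\ell$ \emph{late} if
$T/\alpha(\nu)\le\ell<L$ and $\theta_p^{(\ell+1)}<\nu$. We count the late
steps. Fix one of them and omit its index. Lemma \ref{escape} gives
\begin{equation}\label{late}
 1/\theta_j\le\Gamma(1+1/\tau_j)\quad\mbox{for}\quad j\le s.
\end{equation}
Put $\Gamma_1=6\Gamma/\delta^2$ and $1/\theta_0=0$. Let $k\in\{0,\ldots,s\}$
be the largest index with $1+1/\theta_k\le\Gamma_1^k$. Let $Y_k$ and
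$\Theta_k$ contain the $k$ leading Ritz vectors and Ritz values. We claim that
\begin{equation}\label{claim}
 z^*HY_k\Theta_k^{-1}Y_k^*Hz>(\delta/4)\,z^*Hz
 \quad\mbox{for all}\quad z\in\mathcal Z\setminus\{0\}.
\end{equation}

Suppose that $z$ violates \eqref{claim} and $z^*Hz=1$. Put
$x=z-Y_k\Theta_k^{-1}Y_k^*Hz$. From $BY_k=HY_k$, \eqref{Bz} and
$\|z\|^2\le1/(2\delta)$, we obtain
\[Y_k^*Bx=0,\qquad x^*Bx\ge\frac\delta4,\qquad
 \|x\|^2\le\frac1\delta+\frac\delta{2\theta_k}.\]
So $B$ is positive definite on the $(k{+}1)$-dimensional subspace
$\spanl\{Y_k,x\}$. Since $\tau_{s+1}\le0$, this forces $k<s$. The
Cauchy-Schwarz inequality on this subspace gives
\[\frac1{\tau_{k+1}}\le\frac1{\theta_k}+\frac{4\|x\|^2}\delta
 \le\frac3{\theta_k}+\frac4{\delta^2}.\]
Now \eqref{late} yields $1+1/\theta_{k+1}\le\Gamma_1(1+1/\theta_k)$. This
contradicts the choice of $k$ and proves \eqref{claim}.

Let $H_p=\sum_{j\le p}\mu_jz_jz_j^*$ and
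$E=\Theta_k^{-1/2}Y_k^*H_pY_k\Theta_k^{-1/2}\ge0$. The nonzero eigenvalues of
$E$ are those of $H_p^{1/2}Y_k\Theta_k^{-1}Y_k^*H_p^{1/2}$. By \eqref{claim},
$k\ge p$ and the $p$th largest eigenvalue of $E$ exceeds $\delta/4$.

Put $f(\mu)=1+2\mu/h$ and $\omega=\delta^2/(h+1)$. For $0<t\le\nu$, the
product $(\mu-t)(f(\mu)^2/f(t)^2-1)$ is nonnegative for all $\mu\ge-h$. For
$\mu\ge\mu_p$ it is at least $\delta\mu\cdot2\delta/(h+2\nu)\ge\omega\mu$.
Hence
\[f(H)(H-tI)f(H)\ge f(t)^2\,(H-tI+\omega H_p).\]
We compress this inequality with $Y_k$, use
$\spanl\{f(H)Y_k\}\subseteq\cW$, and take $t=\theta_j'$ for $p\le j\le k$. It
follows that $\theta_j'$ is at least the $j$th largest eigenvalue of
$\Theta_k^{1/2}(I+\omega E)\Theta_k^{1/2}$. Otherwise $H-\theta_j'I$ would be
positive definite on a $j$-dimensional subspace of $\cW$. By (F3),
\[\theta_p'\cdots\theta_k'\ge(1+\omega\delta/4)\,\theta_p\cdots\theta_k.\]
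Both products lie in $[\Gamma_1^{-s^2},1]$, and Ritz values never decrease.
Since $k$ takes at most $s$ values, there are at most
$s^3\log\Gamma_1/\log(1+\omega\delta/4)$ late steps. By \eqref{alpha}, this is
less than $\ell_*-1$ for a suitable $C_1$, and \eqref{arrive2} follows.
\end{proof}

\subsection{Analysis via determinants}

Once $\theta_p$ exceeds $\mu_{p+1}$, the $i$th Ritz value converges with the
factor that belongs to $\mu_{p+1}$. Asymptotic statements of this type are due
to Ovtchinnikov \cite{O06}. We need a nonasymptotic form that can be continued
when $p$ changes.

\begin{lemma}\label{det}
Let $u,v$ be real functions and $\mathcal I\subseteq\{1,\ldots,n\}$. Suppose
that numbers $w_k>0$ satisfy
\[u(\mu_k)\ge w_kv(\mu_k)>0\quad\mbox{and}\quad u(\mu_j)\ge w_kv(\mu_j)
 \quad\mbox{for all}\quad k\in\mathcal I,\ j\notin\mathcal I.\]
If $S$ has $|\mathcal I|$ columns and $S^*v(H)S>0$, then $S^*u(H)S>0$ and
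\[\det S^*u(H)S\ge\Big(\prod_{k\in\mathcal I}w_k\Big)\det S^*v(H)S.\]
\end{lemma}
\begin{proof}
If $w$ is the $j$th smallest of the $w_k$, then $u(H)-wv(H)$ has at most $j-1$
negative eigenvalues. So the $j$th smallest eigenvalue of the pair
$(S^*u(H)S,\,S^*v(H)S)$ is at least $w$.
\end{proof}

With the normalization of Remark \ref{norm}, define for $i\le p\le s$ and
$d>0$
\[\Psi_p^{(\ell)}(d)=\prod_{k=i}^p\frac{1+d-\theta_k^{(\ell)}}{1+d-\mu_k}.\]
Each factor is at least $1$ and nonincreasing in $d$. In particular,
\begin{equation}\label{psierr}
 1-\theta_i^{(\ell)}\le d\,\Psi_p^{(\ell)}(d).
\end{equation}

\begin{lemma}\label{local}
Let $a=\mu_{p+1}<\theta_p^{(\ell)}$ and $q=e^{\alpha(a)-\beta}$. For every
integer $t\ge0$,
\[\Psi_p^{(\ell+t)}(q^{2t}d)\le
 \left(\frac{1+d-a}{\theta_p^{(\ell)}-a}\right)^m\Psi_p^{(\ell)}(d).\]
\end{lemma}
\begin{proof}
Shift $H$ by $-a$, so that $\mu_{p+1}=0$ and $b:=\mu_i=1-a$. The polynomial
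$f(\mu)=1+2\mu/(h+a)$ satisfies $|f|\le1$ on $[\mu_n,0]$ and $f(b)=1/q$. For
$\sigma>b$, define $\sigma'\in(b,\sigma)$ by $1-b/\sigma'=q^2(1-b/\sigma)$.
Then $\sigma'-b\le q^2(\sigma-b)$. We show for one step that
\begin{equation}\label{pole}
 \prod_{k=i}^p\frac{\sigma'(\sigma'-\theta_k')}{\theta_k'(\sigma'-\mu_k)}
 \le\prod_{k=i}^p\frac{\sigma(\sigma-\theta_k)}{\theta_k(\sigma-\mu_k)}.
\end{equation}
Iterating \eqref{pole} from $\sigma=b+d$ proves the lemma, since
$\sigma'/\theta_k'\ge1$.

Let $\mathcal Y$ be the span of the $p$ leading Ritz vectors. Since
$Hf(H)^2\ge H$, the subspace $f(H)\mathcal Y\subseteq\cW$ has dimension $p$
and Ritz values $0<\widetilde\theta_k\le\theta_k'$. Choose $S$ with $p-i+1$
columns in $\mathcal Y$ such that $f(H)S$ consists of Ritz vectors for
$\widetilde\theta_i,\ldots,\widetilde\theta_p$. We apply Lemma \ref{det} twice
with $\mathcal I=\{i,\ldots,p\}$.

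The first choice is $u=\mu f^2$, $v=\mu$ and $w_k=f(\mu_k)^2$. Its hypotheses
hold because $f$ is increasing and $|f|\le1$ on $[\mu_n,0]$.

The second choice is
\[u=\sigma-\mu,\qquad v=(\sigma'-\mu)f^2,\qquad
 w_k=\frac1{\psi(\mu_k)f(\mu_k)^2}\quad\mbox{with}\quad
 \psi(\mu)=\frac{1-\mu/\sigma'}{1-\mu/\sigma}.\]
The function $\psi-f^{-2}$ is concave on $[0,\sigma)$ and vanishes at $0$ and
$b$. So $\psi f^2\ge1$ on $[0,b]$ and $\psi f^2\le1$ on $[b,\sigma']$. Since
$\psi\le1$ there, we get $f(b)^{-2}\le w_k\le1$. The hypotheses are verified
as follows.
\begin{itemize}
\item At $\mu_k$ we have $0<w_kv=(\sigma'/\sigma)u\le u$.
\item On $[\mu_n,0]$ and on $[b,\sigma']$ we have $w_kv\le v\le u$.
\item For $\mu>\sigma'$ we have $w_kf^2\ge1$, so $w_kv\le\sigma'-\mu\le u$.
\item $S^*v(H)S>0$ holds because $\widetilde\theta_i\le b<\sigma'$.
\end{itemize}
The two determinant inequalities give
\[\prod_{k=i}^p\frac{\sigma'-\widetilde\theta_k}{\widetilde\theta_k}
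 =\frac{\det S^*(\sigma'I-H)f(H)^2S}{\det S^*Hf(H)^2S}
 \le\frac{\det S^*(\sigma I-H)S}{\det S^*HS}\prod_{k=i}^p\psi(\mu_k).\]
The Ritz values in $\spanl\{S\}$ are less than $\sigma$ by Lemma \ref{det},
and they are at least $\theta_i,\ldots,\theta_p$ by interlacing. So the last
quotient is at most $\prod_{k=i}^p(\sigma-\theta_k)/\theta_k$. This proves
\eqref{pole}.
\end{proof}

\subsection{Analysis via a limit flow}

In this subsection all matrices are real, $i=1$ and $s=m\ge2$. The numbers $T$
and $h$ are now free parameters. Put $u=1-1/m$ and
\begin{equation}\label{model}
\begin{gathered}
 g_j=u^{j-1},\qquad t_j=T/g_j\qquad(j=1,\ldots,m),\\
 H_0=\diag(g_1,\ldots,g_m,0,\ldots,0)\in\RR^{2m\times2m},\qquad
 H=\diag(H_0,-hI_m).
\end{gathered}
\end{equation}
For a symmetric $m{\times}m$ matrix $K\ge I$, consider
$X(t),U(t)\in\RR^{2m\times m}$ with
\begin{equation}\label{flow}
\begin{gathered}
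 \dot X=UKU^*H_0X,\qquad \dot U=-XX^*H_0UK,\\
 [X(0),U(0)]=\frac1{\sqrt{1+e^{2T}}}
 \begin{bmatrix}I&e^TI\\e^TI&-I\end{bmatrix}.
\end{gathered}
\end{equation}
The matrix $[X,U]$ remains orthogonal. It solves
$\frac d{dt}[X,U]=\mathcal A[X,U]$ with the skew-symmetric generator
\begin{equation}\label{gen}
 \mathcal A=UKU^*H_0XX^*-XX^*H_0UKU^*.
\end{equation}
For $K=I$ the system decouples. With $\omega_j(t)=(1+e^{2(T-g_jt)})^{1/2}$,
its solution $X^0,U^0$ has the columns
\[X^0e_j=\frac1{\omega_j}\begin{bmatrix}e_j\\e^{T-g_jt}e_j\end{bmatrix},\qquad
 U^0e_j=\frac1{\omega_j}\begin{bmatrix}e^{T-g_jt}e_j\\-e_j\end{bmatrix}.\]

In \eqref{flow}, $K$ acts like a preconditioner. The next lemma shows that the
Rayleigh-Ritz step sizes can produce any $K\ge I$, although \eqref{bg}
contains no inexact preconditioner.

\begin{lemma}\label{limit}
Fix $T>0$ and $K\ge I$, and let $L=2\lfloor ht_m/4\rfloor$. For all large $h$
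there is an initial subspace for \eqref{bg} such that $R^{(0)},\ldots,R^{(L)}$
have full rank and, as $h\to\infty$,
\[\spanl\{Y^{(0)}\}\to\spanl\begin{bmatrix}X(0)\\0\end{bmatrix},\qquad
 \spanl\{Y^{(L)}\}\to\spanl\begin{bmatrix}X(t_m)\\0\end{bmatrix}.\]
\end{lemma}
\begin{proof}
We define a \emph{move} on orthogonal $3m{\times}3m$ matrices
\[[Y,Q,\widehat Q]=\begin{bmatrix}X&V&\widehat V\\ y/h&b&\widehat b\end{bmatrix}\]
whose $m{\times}m$ blocks $y$, $b^{-1}$, $\widehat b^{-1}$ are bounded
independently of $h$. Then
\[\begin{gathered}
 \Theta=Y^*HY=O(1),\qquad G=Q^*HY=V^*H_0X-b^*y=O(1),\\
 A=Q^*HQ=-hb^*b+O(1).
\end{gathered}\]
For large $h$, the contraction principle gives a solution
\[F=h^{-1}(b^*b)^{-1}G+O(h^{-2})\]
of $G+AF=F(\Theta+G^*F)$, and $F$ is analytic in the data. Put
\[Y_+=(Y+QF)(I+F^*F)^{-1/2},\qquad Q_+=(Q-YF^*)(I+FF^*)^{-1/2}.\]
Then $Q_+^*HY_+=0$. The Ritz values in $\spanl\{Y_+\}$ are bounded, and those
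in $\spanl\{Q_+\}$ tend to $-\infty$. So $\spanl\{Y_+\}$ is the leading Ritz
subspace in $\spanl\{Y,Q\}$. The move replaces $[Y,Q,\widehat Q]$ by
$[Y_+,\widehat Q,Q_+]$.

Let $\Phi$ be symmetric with spectrum in $(0,\pi/4]$ and $\sin2\Phi=K^{-1/2}$.
We start from
\[\begin{bmatrix}X(0)&U(0)\cos\Phi&-U(0)\sin\Phi\\0&\sin\Phi&\cos\Phi\end{bmatrix}\]
and perform $L+1$ moves. The first move only serves to define $Y^{(0)}$. In
each move $b_+=b+O(h^{-2})$, and $Q_+^*HY_+=0$ means $b_+^*y_+=V_+^*H_0X_+$.
By induction over the $O(h)$ moves, $y$ stays bounded, and $b,\widehat b$ stay
within $O(1/h)$ of $\sin\Phi,\cos\Phi$ in alternating order.

After the first move we always have $\widehat Q^*HY=0$, that is,
$\widehat b^*y=\widehat V^*H_0X$. With
$E=Vb^{-1}-\widehat V\widehat b^{-1}$, this gives $G=b^*E^*H_0X$. Up to
$O(h^{-2})$,
\[X_+=X+h^{-1}Vb^{-1}E^*H_0X,\qquad
 V_+b_+^{-1}=Vb^{-1}-h^{-1}XX^*H_0E(bb^*)^{-1}.\]
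Exchanging $Q$ and $\widehat Q$ reverses the sign of $E$, and
$(\sin\Phi)^{-2}+(\cos\Phi)^{-2}=4K$. So two consecutive moves produce
\[X\mapsto X+h^{-1}EE^*H_0X+O(h^{-2}),\qquad
 E\mapsto E-4h^{-1}XX^*H_0EK+O(h^{-2}).\]
After the first move, $E=-2U(0)K^{1/2}+O(1/h)$. In the variables $X$ and
$U=-\frac12EK^{-1/2}$, two moves are thus a step of Euler's method for
\eqref{flow} with step size $4/h$, perturbed by $O(h^{-2})$. The global error
on $[0,t_m]$ is $O(1/h)$.

It remains to identify the moves with \eqref{bg}. The block residual of $Y$ is
$QG$. If $G$ is invertible, the residual has full rank and the move is a step
of \eqref{bg}, up to the choice of a basis. Replace $\Phi$ by
$(1-\sigma)\frac\pi4I+\sigma\Phi$ with $\sigma\in[0,1]$. All estimates above
are uniform in $\sigma$, and the product of the $L+1$ determinants $\det G$ is
analytic in $\sigma$. For $\sigma=0$ and large $h$ this product is nonzero,
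because $(U^0)^*H_0X^0$ is invertible on $[0,t_m]$. Hence it is nonzero for
some $\sigma\in[1-1/h,1]$. This choice does not change the limits.
\end{proof}

\begin{lemma}\label{slow}
Let $K=I+\varepsilon\Pi$ with $\varepsilon=T^{-3}$ and
$\Pi=mI-\mathbf1\mathbf1^*\ge0$, where $\mathbf1$ is the vector of ones. For
all large $T$, the solution of \eqref{flow} satisfies
\[\dist\big(e_1,\spanl\{X(t_m)\}\big)\ge T^{-3m}\,e^{T-c_mt_m}.\]
\end{lemma}
\begin{proof}
We work on $[0,t_m]$ and note that $t_m\le eT$. Constants in $O(\cdot)$ depend
only on $m$.

(i) \emph{A basis of $\spanl\{U\}$.} Consider the linear equation
\begin{equation}\label{adj}
 \dot v=-H_0v-\varepsilon H_0U\Pi U^*v.
\end{equation}
Its solutions satisfy $\frac d{dt}X^*v=-(X^*H_0X)X^*v$. So they stay in
$\spanl\{U\}$ if they start there. Write $v=(\xi,\eta)$ with
$\xi,\eta\in\RR^m$. Then $\eta$ is constant, and $v(0)\in\spanl\{U(0)\}$ means
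$\eta=-e^{-T}\xi(0)$. For each $j$, we construct such a solution $v_j$ from
the fixed point problem
\[\xi_k(t)=\delta_{jk}e^{T-g_jt}
 -\varepsilon\int_{\sigma_k}^te^{-g_k(t-t')}(H_0U\Pi U^*v)_k(t')\,dt',
 \qquad\eta=-e^{-T}\xi(0).\]
Here $\sigma_k=0$ for $k\le j$, and $\sigma_k=t_j$ for $k>j$.

For $t'$ between $\sigma_k$ and $t$, we have
\[e^{-g_k(t-t')}\omega_j(t')\le\sqrt2\,\omega_j(t).\]
For $k\le j$, this holds because $e^{g_kt}\omega_j(t)$ is increasing. For
$k>j$ and $t\le t'\le t_j$, it follows from
$\omega_j(t')\le\sqrt2\,e^{T-g_jt'}$ and $g_k<g_j$. For $k>j$ and
$t_j\le t'\le t$, it follows from $\omega_j(t')\le\sqrt2$. In addition,
$e^{-T}\omega_j(0)\le\sqrt2\,\omega_j(t)$. So the linear part of the fixed
point map has norm $O(\varepsilon T)$ with respect to
$\sup_t\|v(t)\|/\omega_j(t)$. Hence $v_j$ exists and
\[v_j/\omega_j=U^0e_j+O(\varepsilon T).\]

Consequently the projectors $UU^*$ and $XX^*$, and with them the generator
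\eqref{gen}, differ by $O(\varepsilon T)$ from those for $K=I$. Both
generators are skew-symmetric, so integration gives
$U=U^0+O(\varepsilon T^2)$. Therefore
\[[v_1/\omega_1,\ldots,v_m/\omega_m]=US\quad\mbox{with}\quad S(t)=I+O(1/T).\]

(ii) \emph{The first components.} Let $\varphi_j(t)$ be the first component of
$e^{(1+\varepsilon m)t}v_j(t)$. Since $\sigma_1=0$, we have
$\varphi_j(0)=\delta_{j1}e^T$. From \eqref{adj} and $g_1=1$, we obtain
\[\dot\varphi_j=\varepsilon\sum_{k=1}^mM_{kj}\frac{\omega_j}{\omega_k}\,\varphi_k
 \quad\mbox{with}\quad M=mI-S^{-1}\Pi S=\mathbf1\mathbf1^*+O(1/T).\]
For large $T$, all entries of $M$ are at least $1/2$. Thus all $\varphi_j$ are
nonnegative and nondecreasing.

Let $j\ge2$. On $[t_{j-1},t_{j-1}+1]\subseteq[t_{j-1},t_j]$, we have
$\omega_{j-1}\le\sqrt2$ and $\omega_j\ge e^{(1-u)T-1}$. Integration over this
interval gives
\[\varphi_j(t_j)\ge(\varepsilon/8)\,e^{(1-u)T}\varphi_{j-1}(t_{j-1}).\]
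We combine these inequalities with $\varphi_1(t_1)\ge e^T$ and
$(m-1)(1-u)T=u^mt_m$. It follows that the first component of $v_m(t_m)$ is at
least
\[(\varepsilon/8)^{m-1}e^{-\varepsilon mt_m}\,e^{T-c_mt_m}.\]
The vector $v_m(t_m)$ is orthogonal to $\spanl\{X(t_m)\}$ and has norm at most
$2$. This proves the assertion.
\end{proof}

\section{Main results}

We first show that every exponent below the threshold \eqref{cm} is
admissible.

\begin{theorem}\label{upper}
Let $1\le i\le s$, $m=s-i+1$, $0<c<c_m$ and $\kappa_0\in(0,1)$. There is a
constant $C$, depending only on $s$, $c$ and $\kappa_0$, with the following
property. If $H$ is Hermitian with $\kappa_i\ge\kappa_0$, and the iteration
\eqref{bg} satisfies $\theta_s^{(0)}>\mu_{s+1}$ and the rank condition
\eqref{rank}, then the estimate \eqref{est} holds.
\end{theorem}
\begin{proof}
We use Remark \ref{norm} and have to show
$\Delta^{(L)}\le Ce^{-2c\beta L}\Delta_0$.

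Let first $\Delta_0\le1$, so that $d=1-\theta_s^{(0)}\le1/2$. The case $d=0$
is trivial. Otherwise $\Psi_s^{(0)}(d)\le2^m$. Lemma \ref{local} with $p=s$
and \eqref{psierr} give $\Delta^{(L)}\le6^me^{-2\beta L}\Delta_0$.

Now let $\Delta_0>1$, so that $T>0$ and $e^{2T}\le2\Delta_0$. Choose
$\delta>0$ with $\eta:=2s\delta/\kappa_0<c_m-c$. Below, $C$ denotes various
constants that depend only on $s$, $\delta$ and $\kappa_0$. It suffices to
prove
\begin{equation}\label{goal}
 \Delta^{(L)}\le(2+\beta L)^C\,e^{2T-2(c_m-\eta)\beta L},
\end{equation}
since the polynomial factor is absorbed by $e^{-2(c_m-\eta-c)\beta L}$.

(i) \emph{Gaps and waiting times.} Let $p_1<\cdots<p_N$ be the indices
$p\in\{i,\ldots,s\}$ with $\mu_p-\mu_{p+1}\ge2\delta$. The $m$ gaps sum to $1$,
so $1\le N\le m$. Put
\[\nu_j=\mu_{p_j}-\delta,\qquad a_j=\mu_{p_j+1},\qquad
 \alpha_j=\alpha(\nu_j),\]
together with $a_0=1$ and $\nu_{N+1}=\alpha_{N+1}=0$. All other gaps are less
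than $2\delta$, so $a_{j-1}\le\nu_j+2s\delta$. By \eqref{alpha},
\begin{equation}\label{aj}
 \alpha(a_{j-1})\le\alpha_j+\eta\beta\quad\mbox{for}\quad j=1,\ldots,N+1.
\end{equation}
With $\ell_*$ from Lemma \ref{arrive}, define for $1\le j\le N$
\[t_j=\min\{L,\,T/\alpha_j\},\qquad
 \ell_j=\min\{L,\,\lceil t_j+\ell_*\rceil\},\]
and put $t_0=\ell_0=0$, $\ell_{N+1}=L$. Both sequences are nondecreasing, and
\begin{equation}\label{lj}
 0\le\ell_j-t_j\le\ell_*+1\quad(j\le N),\qquad
 e^{\beta(\ell_*+1)}\le(2+\beta L)^C.
\end{equation}

(ii) \emph{The case $\ell_1=L$.} Here $\alpha_1L\le T+\beta(\ell_*+1)$. So
\eqref{arrive1} and \eqref{lj} give
\[\Delta^{(L)}\le1/\theta_{p_1}^{(L)}\le(2+\beta L)^Ce^{2T-2\alpha_1L}.\]
By \eqref{aj}, $\alpha_1\ge(1-\eta)\beta$, and \eqref{goal} follows.

(iii) \emph{The case $\ell_1<L$.} Put $d_1=1$ and
$d_{j+1}=e^{2(\alpha(a_j)-\beta)(\ell_{j+1}-\ell_j)}d_j$. We follow $\Psi$
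through the intervals $[\ell_j,\ell_{j+1}]$, starting from
$\Psi_{p_1}^{(\ell_1)}(d_1)\le2^m$. If $\ell_j<L$, then \eqref{arrive2} gives
$\theta_{p_j}^{(\ell_j)}\ge\nu_j\ge a_j+\delta$, and Lemma \ref{local} yields
\[\Psi_{p_j}^{(\ell_{j+1})}(d_{j+1})\le(2/\delta)^m\,\Psi_{p_j}^{(\ell_j)}(d_j).\]
For $\ell_j=L$ this inequality is trivial. Replacing $p_j$ by $p_{j+1}$ adds
factors of size at most $1/\delta$, because $\mu_k\le1-2\delta$ for $k>p_j$.
Altogether $\Psi_{p_N}^{(L)}(d_{N+1})\le C$. With \eqref{psierr} and
$\theta_i^{(L)}\ge\delta$, we get $\Delta^{(L)}\le Cd_{N+1}$. By \eqref{aj}
and \eqref{lj},
\[\begin{split}
 \tfrac12\log d_{N+1}
 &=-\beta L+\sum_{j=1}^{N+1}\alpha(a_{j-1})(\ell_j-\ell_{j-1})\\
 &\le-(1-\eta)\beta L+m\beta(\ell_*+1)+\sum_{j=1}^N\alpha_j(t_j-t_{j-1}).
\end{split}\]
Thus \eqref{goal} follows from
\begin{equation}\label{sum}
 \sum_{j=1}^N\alpha_j(t_j-t_{j-1})\le T+(1-1/m)^m\beta L.
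\end{equation}

To prove \eqref{sum}, we use $\alpha_j\le T/t_j$. So the sum is at most
$T+T\sum_{j=2}^N(1-t_{j-1}/t_j)$, which settles the case $m=1$. For $m\ge2$,
note that $T/\beta\le T/\alpha_1=t_1<L$, and define $u\in(0,1)$ by
$u^{m-1}=T/(\beta L)$. Complete the ratios $t_{j-1}/t_j$ by ones to a list of
$m-1$ numbers. Their product is $t_1/t_N\ge u^{m-1}$, so their sum is at least
$(m-1)u$. Hence
\[T\sum_{j=2}^N\Big(1-\frac{t_{j-1}}{t_j}\Big)
 \le(m-1)u^{m-1}(1-u)\,\beta L\le\Big(1-\frac1m\Big)^m\beta L,\]
where the maximum over $u$ is attained at $u=1-1/m$.
\end{proof}

The waiting times in \eqref{model} form exactly the geometric sequence that is
extremal in this proof. This leads to the matching lower bound.

\begin{theorem}\label{lower}
Let $1\le i<s$, $m=s-i+1$, $c>c_m$, $C>0$ and $\kappa_0\in(0,1)$. There exist
a real symmetric positive definite matrix $H$ of order $3m+i-1$ with
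$\kappa_i\ge\kappa_0$, an initial subspace with $\theta_s^{(0)}>\mu_{s+1}$,
and an index $L$, such that the iteration \eqref{bg} satisfies \eqref{rank}
and violates \eqref{est}.
\end{theorem}
\begin{proof}
Let first $i=1$. Take $H$ from \eqref{model}, $K$ from Lemma \ref{slow}, and
the initial subspace and $L$ from Lemma \ref{limit}. Then $\mu_1=1$,
$\mu_2=1-1/m$ and $\mu_{s+1}=0$. For fixed large $T$ and $h\to\infty$,
\[\kappa_1\to1,\qquad
 \Big(\frac{\kappa_1}{2-\kappa_1}\Big)^L\to e^{-t_m},\qquad
 \theta_s^{(0)}\to\frac{g_m}{1+e^{2T}}>0.\]
Since $g_m>1/e$, we have $\Delta_0\le3e^{2T}$ for large $h$. Expanding the
first Ritz vector in eigenvectors shows
\[\Delta^{(L)}\ge\mu_1-\theta_1^{(L)}
 \ge(\mu_1-\mu_2)\,\dist\big(z_1,\spanl\{Y^{(L)}\}\big)^2.\]
Lemmas \ref{limit} and \ref{slow} therefore give
\begin{equation}\label{ratio}
 \liminf_{h\to\infty}\
 \frac{\Delta^{(L)}}{\big(\kappa_1/(2-\kappa_1)\big)^{2cL}\Delta_0}
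 \ge\frac{e^{2(c-c_m)t_m}}{3m\,T^{6m}}.
\end{equation}
As $t_m\ge T$, the right-hand side exceeds $C$ for large $T$.

For $i>1$, take the direct sum of $2I_{i-1}$ and $H$, and add the $i-1$ new
eigenvectors to the initial subspace. They remain in all iterates and have
zero residuals. The other columns are iterated as before, so all block
residuals have rank $m$. Finally, adding $(h+1)I$ makes the matrix positive
definite.
\end{proof}

\begin{remark}\label{source}
Theorem \ref{lower} with $c=C=1$ contradicts \cite[Lemma 3.2]{ZN22}. It also
contradicts \cite[Theorem 4.1(b)]{ZN22} for $i=1$ and the exact inverse, where
$\widetilde\gamma=0$. The additional hypothesis there is that an auxiliary
vector iteration has nonzero residuals. In our example, its initial vector has
nonzero components for exactly the three eigenvalues $1$, $0$, $-h$ of
\eqref{model}. Each step multiplies the vector by $H-\vartheta I$, where
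$\vartheta$ is the discarded Ritz value. By strict interlacing, $\vartheta$ is
none of these eigenvalues, so the hypothesis holds.

The step that fails in \cite{ZN22} is the comparison of $\theta_i^{(L)}$ with
a Ritz value of an auxiliary iteration. The Courant-Fischer principles justify
it for $L=1$. Afterwards the two iterations continue from different subspaces,
and their trial subspaces are no longer nested. The estimates for the fixed
step iteration \eqref{fixed} are not affected.
\end{remark}

\begin{remark}\label{steps}
By \eqref{ratio}, the iteration \eqref{fixed}, started from the same subspace,
reaches the accuracy $\Delta^{(L)}$ within $(c_m+o(1))L$ steps in these
examples. So Rayleigh-Ritz step sizes can increase the number of steps by a
factor arbitrarily close to $1/c_m$. This factor tends to
$e/(e-1)\approx1.582$. Conversely, under its assumptions, Theorem \ref{upper}
permits $c=1-1/e$ for every block size. Its constant does not depend on $n$,
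on $\mu_1$, or on any gap between neighboring eigenvalues, and it stays
bounded as $\kappa_i\to1$.
\end{remark}

\begin{remark}\label{scope}
The loss arises only when $\theta_s^{(0)}$ is close to $\mu_{s+1}$. If $C$ may
depend on $\Delta_0$, then Lemma \ref{local} with $p=s$ gives $c=1$, in
agreement with the asymptotic results in \cite{O06}. The multiple eigenvalues
in \eqref{model} are not essential. For $i=1$ the residuals have full rank, so
the violation of \eqref{est} persists under small perturbations of $H$ and of
the initial subspace.
\end{remark}

Both theorems carry over to BPG with the preconditioner $A^{-1}$ for the
smallest eigenvalues $\la_1\le\la_2\le\cdots$ of a pair $(A,M)$ of Hermitian
positive definite matrices. As in \cite[Section 2]{ZN22}, one sets
$H=A^{-1/2}MA^{-1/2}$, so that $\mu_k=1/\la_k$. With the Ritz values
$\vartheta_k=1/\theta_k$, the estimate \eqref{est} becomes
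\[\frac{\vartheta_i^{(L)}-\la_i}{\la_{s+1}-\vartheta_i^{(L)}}
 \le C\left(\frac{\kappa_i}{2-\kappa_i}\right)^{2cL}
 \frac{\vartheta_s^{(0)}-\la_i}{\la_{s+1}-\vartheta_s^{(0)}}
 \quad\mbox{with}\quad
 \kappa_i=\frac{\la_i(\la_n-\la_{s+1})}{\la_{s+1}(\la_n-\la_i)}.\]

\section{An illustrative example}

We specialize the construction to $i=1$ and $s=2$. The values below follow
from the proofs; no numerical experiment is involved. We have
\[H=\diag\big(1,\tfrac12,0,0,-h,-h\big),\qquad
 K=I+T^{-3}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
 L=2\lfloor hT/2\rfloor.\]
Let $T$ be large and $h\to\infty$. The initial Ritz values tend to
$1/(1+e^{2T})$ and half of this number. The right-hand side of \eqref{est}
with $c=C=1$ tends to $2e^{-2T}+e^{-4T}$, and the fixed step iteration
respects this bound. For the iteration \eqref{bg}, Lemmas \ref{limit} and
\ref{slow} give
\[\liminf_{h\to\infty}\Delta^{(L)}\ge\tfrac12\,T^{-12}e^{-T}.\]
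Theorem \ref{upper} gives
$\limsup_{h\to\infty}\Delta^{(L)}\le e^{-(1-o(1))T}$ as $T\to\infty$. Thus,
after the same number of steps, the Rayleigh-Ritz step sizes deliver
asymptotically only half of the correct digits of $\mu_1$ that the fixed step
size guarantees.

\section*{Conclusion}

For BPG with exact-inverse preconditioning, the multi-step estimate for the
$i$th Ritz value in the final phase has the critical exponent $1-(1-1/m)^m$
with $m=s-i+1$. For $i<s$, every larger exponent fails by an unbounded factor.
Hence the estimate of \cite{ZN22} cannot be restored by any other quality
parameter that vanishes for the exact inverse. Every smaller exponent gives a
cluster robust bound, provided that the block residuals keep their rank and
$\kappa_i$ is bounded away from zero. For $i<s$, we have not decided the
endpoint $c=c_m$ or whether the rank condition can be dropped. The upper bound
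uses the structure of the exact inverse and makes no statement about inexact
preconditioners.

\end{document}
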